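\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\capa}{\operatorname{cap}}
\newcommand{\lo}{\mathsf{lo}}
\newcommand{\hi}{\mathsf{hi}}
\newcommand{\FPNP}{\mathrm{FP}^{\mathrm{NP}}}
\newcommand{\step}[1]{\par\smallskip\noindent\emph{#1}}

\title{Computing the Nucleon at Capacity Two\\ Is as Hard as Linear Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The nucleon of an ordinary matching game can be found with matching and flow
algorithms. We show that once a player may have two partners, or own two
vertices, computing it is at least as hard as linear programming, even on
bipartite graphs with unit weights. Given a nonempty rational polytope in
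standard form, we build in linear time such a game whose nucleon reproduces
the leximin point of the polytope, up to a known scaling and translation. The
same holds for the nucleolus. With capacity three, on general graphs with unit
weights, the nucleon can reproduce any rational vector in the unit cube that
is computable in polynomial time with an NP oracle, and computing it is
$\FPNP$-complete. In all these games, paying each player half its capacity is
a core allocation. Finally, we prove that with unit weights and capacity two,
every nonempty core contains a half-integral allocation.
\end{abstract}

\section{Introduction}\label{sec:intro}

In a matching market, participants create value in pairs, and any group can
threaten to leave and form pairs among its own members. An ordinary matching
game allows one partner per participant. A $b$-matching game allows several,
and a partitioned matching game lets one player control several vertices, as
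a country does in an international kidney exchange \cite{survey,BBKPP}. We use
the word \emph{capacity} for both the number of partners and the number of
vertices.

Two rules divide the total value by protecting the worst-off coalitions first.
The nucleolus \cite{Schmeidler} measures a coalition by the difference between
its payoff and its value, and the nucleon \cite{FKFH} by their ratio. Each is
the outcome of a sequence of linear programs. A recurring aim has been to
replace these programs by graph algorithms. This was achieved for the
nucleolus of assignment games by Solymosi and Raghavan \cite{SR}, and recently
for the nucleon of ordinary matching games by Aziz and Cs\'aji \cite{AC}.

How far can this go? Aziz and Cs\'aji prove NP-hardness at capacity three and
leave capacity two open. There are reasons to expect a graph algorithm at
capacity two. Feasible edge sets split into paths and cycles, core membership
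reduces to matching computations \cite{BKPW,SV}, and a bipartite instance has
a core allocation that comes from a flow problem \cite{Sotomayor}. We show
that the linear programs nevertheless cannot be avoided.

\paragraph{Our contributions}
All three results concern unit weights and hold in both models.
\begin{enumerate}
\item \emph{Capacity two.} The leximin point of any nonempty polytope
$\{y\geq0:Ay=r\}$ with integer data can be read off from the nucleon, or from
the nucleolus, of a bipartite game whose size is linear in the bit size of
$(A,r)$ (Theorem~\ref{thm:two}). Linear programming therefore reduces in
linear time to a single computation of either rule.
\item \emph{Capacity three.} Any rational vector in the unit cube that is
computable in polynomial time with an NP oracle can be read off in the same
way from a game of polynomial size, not necessarily bipartite
(Theorem~\ref{thm:three}). Nucleon computation is thus $\FPNP$-complete.
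\item \emph{The core.} At capacity two, a nonempty core contains a
half-integral allocation (Theorem~\ref{thm:core}). In kidney exchange, where
an edge stands for two transplants, this allocation credits each country with
a whole number of transplants.
\end{enumerate}

The hardness proofs in \cite{AC} use the nucleon to detect an empty core. Our
games always have an obvious core allocation, and Theorem~\ref{thm:core} shows
that the core constraints alone cannot produce the first result. We exploit
the later stages of the lexicographic optimization instead. These stages try
to give a positive margin to every coalition whose payoff is still free. Our
main gadget cuts two alternating paths into twelve coalitions, so the two
paths must jointly supply twelve margins. This is an inequality in four
payoffs, and such inequalities can express every linear system.

The first result is a lower bound in the bit model. It turns any combinatorial
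algorithm for capacity two into one for general linear programming. It does
not decide whether the capacity-two nucleon is computable in polynomial time,
and it makes no claim about strongly polynomial algorithms.

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:prelim}
fixes notation. Sections~\ref{sec:two}, \ref{sec:three} and~\ref{sec:core}
prove the three theorems in turn.

\section{Related work}\label{sec:related}

\paragraph{Matching games}
For $b\leq2$, core separation is polynomial \cite{BKPW,SV}, and Sanit\`a and
Verberk \cite{SV} give a compact extended formulation. Benedek et
al.\ \cite{BBKPP} translate core problems between the two models and prove
that core nonemptiness is coNP-hard at capacity three. We borrow from them in
three places. Our hubs are a unit-weight variant of their translation into
$b$-matching games, and Section~\ref{sec:core} uses the edge gadget of the
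opposite translation. A root that can only belong to a saturated blocking
coalition also appears in their hardness proof.

\paragraph{The nucleon and the nucleolus}
For ordinary matching games, polynomial algorithms are known for the nucleon
\cite{FKFH,AC} and for the nucleolus \cite{KPT}. K\"onemann, Toth and Zhou
\cite{KTZ} prove NP-hardness for the nucleolus of unit-weight bipartite games
with capacity three, and they solve some special cases of capacity two. The
closest work to ours is \cite{AC}, which reduces the nucleon for $b\leq2$ to a
shortest non-zero cycle problem. The obstacle we find is a different one: in
our capacity-two games, all connected feasible edge sets have bounded size.
For compactly represented games in general, Greco et al.\ \cite{GMPS} place
the nucleolus in $\FPNP$ and prove matching hardness for graph games.

\paragraph{Problems as hard as linear programming}
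Earlier results of this type concern two-commodity flow \cite{Itai,DKZ},
three-way transportation \cite{DO}, and the local marginal polytope \cite{PW}.
Our normal form (Lemma~\ref{lem:normal}) adapts the binary expansions used
there, especially that of Pr\r{u}\v{s}a and Werner \cite{PW}. Our encoding of
oracle computations follows Krentel \cite{Krentel}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Games and allocations}

All edges have weight one; such games are called \textbf{uniform}. In a
\textbf{$b$-matching game}, the players $N$ are the vertices of a simple
graph. A \textbf{matching of} $S\subseteq N$ is a set of edges inside $S$, at
most $b_i$ of which meet each player $i$. In a \textbf{partitioned matching
game}, the players own the classes of a partition of the vertices. A matching
of $S$ is then a set of disjoint edges on the vertices that $S$ owns. In both
models, $v(S)$ is the largest size of a matching of $S$, and $W=v(N)$.

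The \textbf{capacity} of a player is $b_i$ in the first model and the number
of vertices it owns in the second. Write $\capa(S)$ for the total capacity of
$S$. Always $v(S)\leq\capa(S)/2$, and $S$ is \textbf{perfect} if equality
holds.

Let $I=\{x\in\R^N:x\geq0,\ x(N)=W\}$. The \textbf{excess} of $S$ is
$e_x(S)=x(S)-v(S)$. The \textbf{core} consists of the $x\in I$ with no
negative excess.

\subsection{The nucleon and the nucleolus}

Let $(g_\sigma)$ be a finite family of affine functions on a convex set. A
point of the set is \textbf{leximin} if its list of values, sorted in
nondecreasing order, is lexicographically largest. The \textbf{leximin point}
of a polytope is the one for the coordinate functions.

Let $f$ be either the identity or the constant function $1$. Call a coalition
$S$ \textbf{compared} if $\emptyset\neq S\neq N$ and $f(v(S))>0$, and put
\[
 \rho_S(x)=\frac{e_x(S)}{f(v(S))}.
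\]
When $f$ is the identity, the leximin points of $(\rho_S)$ on $I$ form the
\textbf{nucleon}. When $f=1$ and single players have value zero, as in
Sections~\ref{sec:two} and~\ref{sec:three}, the leximin point is the
\textbf{nucleolus}. We treat both choices together and write $x^*$ for a
leximin point of $(\rho_S)$.

We need one standard fact, a form of the description of the nucleolus by
objections and counterobjections \cite{OR}.

\begin{lemma}\label{lem:compare}
Let $x$ be leximin for $(g_\sigma)$ on a convex set, and let $x'$ be another
point of the set. If $D=\{\sigma:g_\sigma(x)\neq g_\sigma(x')\}$ is nonempty,
then $\min_{\sigma\in D}g_\sigma(x)>\min_{\sigma\in D}g_\sigma(x')$.
\end{lemma}

\begin{proof}
Let $\mu$ be the left side, and suppose the right side is at least $\mu$. At
$(x+x')/2$, every function in $D$ exceeds $\mu$ and the others are unchanged.
The sorted list has the same entries below $\mu$ as at $x$, and fewer entries
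equal to $\mu$. This contradicts the choice of $x$.
\end{proof}

In particular, any two leximin points give the same value to each function,
and $x^*$ belongs to the core whenever the core is nonempty.

\section{Linear programming at capacity two}\label{sec:two}

The \textbf{size} of an integer system $Ay=r$ is its number of rows and
columns plus the total bit length of its nonzero entries. Linear time refers
to a word RAM.

\begin{theorem}\label{thm:two}
Given an integer system $Ay=r$ of size $L$ in $d$ variables, one can construct
in time $O(L)$, in either model, a uniform game on a bipartite graph with
capacities at most two and distinguished players $a_1,\ldots,a_d$. For each
choice of $f$, one can also compute rationals $\alpha$ and $\beta>0$ with the
following property. If $Y=\{y\geq0:Ay=r\}$ is nonempty and bounded, with
leximin point $y^*$, then
\[
 x^*_{a_j}=\alpha+\beta y^*_j\qquad(j=1,\ldots,d).
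\]
Paying every player half its capacity is a core allocation of this game.
\end{theorem}

Section~\ref{sec:normal} simplifies the equations, and
Section~\ref{sec:base} turns them into a game. Section~\ref{sec:benchmark}
constructs a good allocation from a solution of the equations.
Section~\ref{sec:transfer} shows that $x^*$ can compete with this allocation
only by solving them, and Section~\ref{sec:reduction} completes the proof.

\subsection{A normal form}\label{sec:normal}

A \textbf{pair system} $\Sigma$ in variables $(u_i)_{i\in J}$ consists of
equations of the forms
\begin{align}
 u_i+u_j&=u_k+u_l &&(i\neq j,\ k\neq l),\label{eq:pair}\\
 u_i+u_j&=2\kappa &&(i\neq j,\ \kappa\in\{0,1\}).\label{eq:const}
\end{align}
We require that every variable occurs in an equation \eqref{eq:pair}, and that
both values of $\kappa$ occur.

\begin{lemma}\label{lem:normal}
From an integer system $Ay=r$ of size $L$, one can construct in time $O(L)$ a
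pair system $\Sigma$ whose variables include $y$. Every real solution of
$\Sigma$ satisfies $Ay=r$, and every $y\in[0,1]^d$ with $Ay=r$ extends to a
solution of $\Sigma$ in $[0,1]^J$.
\end{lemma}

\begin{proof}
The equality $u_i=u_j$ is expressed by $u_i+u_k=u_j+u_k$, with any third
variable $u_k$. Combined with \eqref{eq:const}, this gives variables equal to
$0$ and to $1$. Combined with \eqref{eq:pair}, it gives a new variable equal
to the average of two distinct variables.

Write each row with nonnegative coefficients on both sides, treating the
constant as a multiple of the variable $1$ and an empty side as the variable
$0$. By binary expansion, each side is a sum of terms $2^tu$, and terms with
the same exponent have distinct variables. For $t=0,1,\ldots$, pair up the
terms of exponent $t$ on each side, adding a fresh zero variable if their
number is odd. Replace each pair by $2^{t+1}$ times its average. Stop when
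each side has one term and the two exponents agree, and equate the two
remaining variables.

A pairing without a fresh zero reduces the number of terms. There is at most
one other pairing per side and exponent, and the number of exponents is linear
in the size of the row. The total work is therefore $O(L)$. Averaging
preserves $[0,1]$. Finally, add trivial equations $u_i+u_j=u_i+u_j$ so that
every variable occurs in \eqref{eq:pair}.
\end{proof}

\subsection{Cells and ladders}\label{sec:base}

We first describe the partitioned game. A \textbf{cell} $a$ consists of two
adjacent one-vertex players $a^+$ and $a^-$. Its \textbf{level} under $x$ is
$h(a)=x_{a^+}$. A \textbf{link} $a\to c$ is an edge $a^+c^-$; we use the same
word for the coalition $\{a^+,c^-\}$.

For four distinct cells, a \textbf{ladder} $(a,a'\to c,c')$ consists of two
paths with new inner vertices, called \textbf{rails}:
\[
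 a^+\,q_1\,p_1\,q_2\,p_2\cdots q_{11}\,p_{11}\,c^-
 \qquad\text{and}\qquad
 {a'}^+\,q'_1\,p'_1\,q'_2\,p'_2\cdots q'_{11}\,p'_{11}\,{c'}^-.
\]
Player $Q_t$ owns $\{q_t,q'_t\}$ and player $P_t$ owns $\{p_t,p'_t\}$. The
twelve \textbf{steps} of the ladder are the perfect coalitions
\[
 R_0=\{a^+,{a'}^+,Q_1\},\qquad
 R_t=\{P_t,Q_{t+1}\}\ \ (1\leq t\leq10),\qquad
 R_{11}=\{P_{11},c^-,{c'}^-\}.
\]

Fix a pair system $\Sigma$ and an integer $K\geq30$. The \textbf{base game}
has two \textbf{chains} of cells and links,
\[
 \lo_{K+3}\to\cdots\to\lo_2\to\lo_1,\qquad
 \hi_1\to\hi_2\to\cdots\to\hi_{K+1},
\]
two cells $\underline i$ and $\overline i$ for every $i\in J$, and some
isolated cells for padding. It has the following ladders.
\begin{enumerate}
\item[(L1)] For every $i\in J$:
 $(\hi_K,\underline i\to\overline i,\lo_K)$.
\item[(L2)] For every equation \eqref{eq:pair}:
 $(\overline i,\overline j\to\underline k,\underline l)$ and
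 $(\overline k,\overline l\to\underline i,\underline j)$.
\item[(L3)] For every equation \eqref{eq:const}:
 $(\underline i,\underline j\to\lo_{K+2\kappa-1},\lo_{K+2\kappa+1})$ and
 $(\hi_{K-2\kappa-1},\hi_{K-2\kappa+1}\to\overline i,\overline j)$.
\end{enumerate}

To obtain the $b$-matching game, replace each player who owns $k\geq2$
vertices by a \textbf{group}. Its $k$ vertices become players of capacity two,
and a new \textbf{hub} of capacity $k$ is joined to exactly these vertices.
Cell players keep capacity one. The symbols $P_t$ and $Q_t$ then denote whole
groups, and perfect coalitions remain perfect. In the partitioned model, a
group is just the original player.

Both graphs are bipartite. One side contains the vertices $a^+$, $p_t$, $p'_t$
and the hubs of the groups $Q_t$.

\paragraph{Blocks and extensions}
The \textbf{blocks} are the cells and the pairs $\{Q_t,P_t\}$. They are
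perfect and partition the players. We will work in an \textbf{extension} of
the base game, which adds further perfect blocks and further edges. Each end
of a new edge is a cell player or a new vertex. The symbols $N$, $v$ and $W$
refer to the extension, and we always pad so that $W>1000$.

Since $N$ is perfect, half the capacity vector is in the core, and every
proper coalition has value at most $W-1$. Every core allocation pays each
block exactly its value. Hence unions of blocks, which we call
\textbf{neutral}, have excess zero. The excess of a perfect coalition is
$x(S)-\capa(S)/2$, an expression that is additive in $S$. For a core
allocation $x$, a link $a\to c$ therefore has excess $h(a)-h(c)$, and every
ladder satisfies
\begin{equation}\label{eq:ladder}
 \sum_{t=0}^{11}e_x(R_t)=h(a)+h(a')-h(c)-h(c').
\end{equation}

\paragraph{Margins}
The \textbf{critical} coalitions are the steps, the chain links, and the
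singletons $\{\lo_1^+\}$ and $\{\hi_1^-\}$. For a coalition $T$, let
$\widehat T$ be the union of $T$ and all blocks disjoint from $T$. If $T$ is
perfect or is a single cell player, then
\begin{equation}\label{eq:hat}
 v(\widehat T)=\lfloor\capa(\widehat T)/2\rfloor
 \quad\text{and}\quad
 e_x(\widehat T)=e_x(T)\ \text{ for every core allocation }x.
\end{equation}
So $v(\widehat T)=W-1$ for links and for the two singletons. For a step,
$v(\widehat T)=W-2$ in the partitioned model. In the $b$-matching model it is
$W-4$ for $R_0$ and $R_{11}$, and $W-6$ for the other steps.

For a number $\eta>0$, define
\[
 \tau(T)=\eta f(v(\widehat T))\quad(T\text{ critical}),\qquad
 \eps=\eta f(W-1),\qquad
 \theta=\sum_{t=0}^{11}\tau(R_t).
\]
The value of $\theta$ is the same for all ladders. We choose the unique $\eta$
for which
\begin{equation}\label{eq:eta}
 2K\eps+\tfrac32\theta=1.
\end{equation}
The values just listed give
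\begin{equation}\label{eq:bounds}
 \eps\leq\frac1{2K},\qquad 0.9\,\eps\leq\tau(T)\leq\eps,\qquad
 0\leq12\eps-\theta\leq\frac{60\,\eps}{W-1}\leq\eps.
\end{equation}
A payoff vector \textbf{encodes} $u\in\R^J$ if, for all chain cells and all
$i\in J$,
\begin{equation}\label{eq:encode}
 \begin{aligned}
 h(\lo_k)&=k\eps,& h(\underline i)&=\tfrac12-\tfrac\theta4+2\eps u_i,\\
 h(\hi_k)&=1-k\eps,\qquad& h(\overline i)&=\tfrac12+\tfrac\theta4+2\eps u_i.
 \end{aligned}
\end{equation}
By \eqref{eq:eta}, the levels of $\lo_K$ and $\hi_K$ are then
$\frac12-\frac34\theta$ and $\frac12+\frac34\theta$.

\subsection{A benchmark allocation}\label{sec:benchmark}

Take a coalition $S$ and a maximum matching of $S$, viewed as a graph on the
players of $S$. Its connected components are the \textbf{pieces} of $S$. The
matching is maximum on each piece, so $e_x(S)$ is the sum of the excesses of
the pieces, for every $x$. A \textbf{base piece} uses only players and edges
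of the base game.

\begin{lemma}\label{lem:benchmark}
Let $u\in[0,1]^J$ solve $\Sigma$. There is a payoff vector $x^u$ on the base
game that encodes $u$, pays every block its value, and gives every critical
coalition $T$ excess $\tau(T)$. Under $x^u$, every base piece that is neither
neutral nor critical has excess at least $2\eps$.
\end{lemma}

\begin{proof}
\step{Prices.}
Set the levels by \eqref{eq:encode}, and give the padding cells level $1/2$.
The \emph{drop} of a rail from $a$ to $c$ is $s=h(a)-h(c)$. Substitution in
(L1)--(L3) shows that the two drops of each ladder sum to $\theta$, and that
each is at least $\theta/2-2\eps\geq2\eps$. All four end cells have levels
within $\frac34\theta+3\eps\leq12\eps$ of $1/2$.

Give the players of a cell the prices $\pi(a^+)=h(a)$ and $\pi(a^-)=1-h(a)$.
On a rail from $a$ to $c$ with drop $s$, let $\ell_0=h(a)$ and
$\ell_{t+1}=\ell_t-s\,\tau(R_t)/\theta$, so that $\ell_{12}=h(c)$. Put
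$\pi(p_t)=\ell_t$ and $\pi(q_t)=1-\ell_t$. These prices are also within
$12\eps$ of $1/2$. The \emph{slack} of a non-hub edge $pq$ is
$\pi(p)+\pi(q)-1$. It is zero inside a block, and it is $s\,\tau(R_t)/\theta$
on the edge of the rail that lies in step $R_t$.

In the partitioned model, pay each player the total price of its vertices. In
the $b$-matching model, pay a cell player its price, a non-hub group member
its price plus $3/4$, and a hub a quarter of its capacity. Each block then
receives its value, and each critical coalition $T$ has excess $\tau(T)$.

\step{The excess of a piece.}
The excess of a piece is the total slack of the non-hub edges that it uses,
plus the following \emph{penalties}:
\begin{itemize}
\item $\pi(p)$ for each unused unit of capacity at a non-hub vertex $p$;
\item $1/4$ for each unused unit of capacity at a hub;
\item $3/4-\pi(p)$ for each non-hub group member $p$ whose hub edge is unused.
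\end{itemize}
The last two kinds arise only in the $b$-matching model. To check the formula
there, write the payoff of a group member $p$ as $2\pi(p)+(3/4-\pi(p))$. A
used hub edge is paid for by $\pi(p)+(3/4-\pi(p))+1/4=1$.

Call a piece \textbf{regular} if it incurs no penalty. A regular piece
consists of whole groups and cell players, and its non-hub edges cover each of
its non-hub vertices exactly once.

\step{The possible pieces.}
Cell players have capacity one. So a base piece is a single cell player, a
cell, or a chain link, or else it meets exactly one ladder and lies within
that ladder and its four ends. Every single cell player other than $\lo_1^+$
and $\hi_1^-$ receives at least $2\eps$. An irregular piece in a ladder has
excess at least $1/4-12\eps\geq2\eps$, since $\eps\leq1/60$.

The groups of a regular piece form an interval of the sequence
$Q_1,P_1,\ldots,Q_{11},P_{11}$. Suppose the piece uses both end edges of some
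rail. Then it contains all $22$ groups and uses all twelve step edges of that
rail. Its excess is at least the drop of the rail, hence at least $2\eps$.

Otherwise it uses at most one end edge of each rail. If the interval has even
length, it uses none. If the length is odd, it uses one on each rail, and both
are at the same end of the ladder because the interval is not the whole
sequence. A path has at most one perfect matching, so in both cases the two
rails are matched in the same pattern. Since the piece is connected, it is a
single block or a single step.
\end{proof}

\subsection{From the benchmark to the nucleon}\label{sec:transfer}

The base game enforces the equations. An extension supplies the objective,
through a family of coalitions that we call \textbf{tests}.

\begin{lemma}\label{lem:transfer}
Consider an extension with a nonempty family of perfect coalitions $T$, the
tests, each with an affine function $G_T$ on $\R^J$. Let $u^\circ\in[0,1]^J$
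be leximin for $(G_T)$ among the real solutions of $\Sigma$. Suppose that
$x^{u^\circ}$ extends to a vector $x^\circ\in\R^N$ that pays every block its
value, and that the following hold.
\begin{enumerate}
\item[(a)] Every piece other than a base piece is neutral, is a test, or has
 excess at least $2\eps$ under $x^\circ$.
\item[(b)] There is a number $W'$ with $0.9(W-1)\leq W'\leq W-1$ such that
 $v(\widehat T)=W'$ and $\eps\leq G_T(u^\circ)\leq2\eta f(W')$ for all tests.
\item[(c)] Every test has $e_{x^\circ}(T)=G_T(u^\circ)$. If $x^*$ encodes a
 solution $u$ of $\Sigma$, then also $e_{x^*}(T)=G_T(u)$.
\end{enumerate}
Then $x^*$ encodes a solution $u$ of $\Sigma$ with $G_T(u)=G_T(u^\circ)$ for
all tests $T$.
\end{lemma}

\begin{proof}
\step{Every critical coalition receives its margin.}
By Lemma~\ref{lem:benchmark} and (a)--(c), every non-neutral piece has excess
at least $0.9\,\eps$ under $x^\circ$. In particular, $x^\circ$ is in the core.

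Let $S$ be compared and not neutral. We claim that $\rho_S(x^\circ)\geq\eta$.
If $S$ has exactly one non-neutral piece $T$, and $T$ is critical, then
$S\subseteq\widehat T$ and $e_{x^\circ}(S)=\tau(T)\geq\eta f(v(S))$. In every
other case, $e_{x^\circ}(S)\geq\eps\geq\eta f(v(S))$.

The core allocations $x^*$ and $x^\circ$ agree on neutral coalitions.
Lemma~\ref{lem:compare} therefore gives $\rho_S(x^*)\geq\eta$ for every
compared non-neutral $S$. Taking $S=\widehat T$ and using \eqref{eq:hat}, we
obtain
\begin{equation}\label{eq:margin}
 e_{x^*}(T)\geq\tau(T)\qquad\text{for every critical }T.
\end{equation}

\step{The margins force the equations.}
Consider the levels under $x^*$. By \eqref{eq:margin} and \eqref{eq:ladder},
\[
 h(\lo_k)\geq k\eps,\qquad h(\hi_k)\leq1-k\eps,\qquad
 h(a)+h(a')-h(c)-h(c')\geq\theta
\]
for all chain cells and all ladders. Put
$\Delta_i=h(\overline i)-h(\underline i)$. Ladder (L1) gives
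$\Delta_i\leq1-2K\eps-\theta=\theta/2$. Adding the two ladders (L2) of an
equation gives $\Delta_i+\Delta_j+\Delta_k+\Delta_l\geq2\theta$. Every
variable occurs in such an equation. Hence $\Delta_i=\theta/2$ for all $i$,
and the inequalities of all ladders (L1) and (L2) are tight.

Adding the two ladders (L3) of an equation and using the chain bounds gives
\[
 2\theta\leq(2-4K\eps)-\Delta_i-\Delta_j=2\theta.
\]
So these ladders are tight, and so are the four chain bounds used. As both
values of $\kappa$ occur, the bounds for $\lo_{K+3}$ and $\hi_{K+1}$ are
tight, and therefore so are all chain inequalities. We conclude that
\eqref{eq:margin} holds with equality for every critical $T$.

Define $u_i$ from $h(\underline i)$ by \eqref{eq:encode}. Then $x^*$ encodes
$u$, and the tight ladders (L2) and (L3) say exactly that $u$ satisfies
\eqref{eq:pair} and \eqref{eq:const}.

\step{The tests select the solution.}
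Suppose that $G_T(u)\neq G_T(u^\circ)$ for some tests, and let $\mu$ be the
least value of $G_T(u^\circ)$ among them. Lemma~\ref{lem:compare}, applied to
$u^\circ$, gives one such test $T_0$ with $G_{T_0}(u)<\mu$. Let $D$ be the
family of compared coalitions whose payoffs differ under $x^*$ and $x^\circ$.
Then $\widehat T_0\in D$, so
\[
 \min_{S\in D}\rho_S(x^*)<\mu/f(W').
\]
We show that $\rho_S(x^\circ)\geq\mu/f(W')$ for every $S\in D$, which
contradicts Lemma~\ref{lem:compare} for $x^*$.

Some piece $T$ of $S$ has different payoffs under the two allocations. It is
not neutral, and by the previous step it is not critical. If $T$ is not a
test, then $e_{x^\circ}(S)\geq2\eps$, so
$\rho_S(x^\circ)\geq2\eta\geq\mu/f(W')$ by (b). If $T$ is a test, then
$e_{x^\circ}(T)\geq\mu$. When $T$ is the only non-neutral piece, we have
$v(S)\leq W'$ and are done. Otherwise, since $\mu\leq2\eps$,
\[
 \rho_S(x^\circ)\geq\frac{\mu+0.9\,\eps}{f(W-1)}
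 \geq\frac{\mu}{0.9\,f(W-1)}\geq\frac{\mu}{f(W')}.\qedhere
\]
\end{proof}

\subsection{The reduction}\label{sec:reduction}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
By Cramer's rule, the vertices of $Y$ have coordinates at most $2^L$. Apply
Lemma~\ref{lem:normal} to the following system of size $O(L)$, in variables
$y'$, $\lambda$, $o$ and $s$:
\[
 Ay'=\lambda r,\qquad 2^L\lambda=1,\qquad o=0,\qquad
 2s_j=1+y'_j\quad(j=1,\ldots,d).
\]
Build the base game with $K=30$. Extend it by the links
$\underline{s_j}\to\underline o$, which preserve bipartiteness. These links
are the tests, and they are the only pieces that are not base pieces. The
function of the $j$th test is $G_j=2\eps(s_j-o)$, which equals $\eps(1+y'_j)$
on solutions of $\Sigma$.

Suppose that $Y$ is nonempty and bounded. Extend $y'=2^{-L}y^*$ to a solution
$u^\circ\in[0,1]^J$. A solution of $Ay=r$ with a negative coordinate is
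lexicographically worse than $y^*$, so $u^\circ$ is leximin for $(G_j)$ among
all real solutions. The hypotheses of Lemma~\ref{lem:transfer} hold with
$x^\circ=x^{u^\circ}$ and $W'=W-1$. Thus $x^*$ encodes a solution in which
$y'=2^{-L}y^*$. Let $a_j$ be the $+$ player of the cell $\underline{y'_j}$,
and take $\alpha=\frac12-\frac\theta4$ and $\beta=2^{1-L}\eps$.

The chains and the padding have constant size. Every variable and equation of
$\Sigma$ contributes a constant number of vertices and edges.
\end{proof}

\begin{corollary}\label{cor:lp}
Given a linear program with integer data, one can construct in linear time a
uniform bipartite game with capacities at most two, in either model. If the
program has an optimal solution, then one is obtained from the nucleon, or
from the nucleolus, by a known scaling and translation of designated payoffs.
\end{corollary}

\begin{proof}
Write primal feasibility, dual feasibility and equality of the objectives as
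one system $Ay=r$, $y\geq0$, of linear size $L$ in $d$ variables. If it is
feasible, it has a vertex with coordinates at most $2^L$. Adding a variable
$y_0\geq0$ and the row $y_0+y_1+\cdots+y_d=d\,2^L$ preserves feasibility and
makes the solution set bounded. Apply Theorem~\ref{thm:two}.
\end{proof}

If the program has no optimal solution, this is detected by substituting the
decoded vector into the system.

\section{Completeness at capacity three}\label{sec:three}

With capacity three, a piece can branch. One gadget of polynomial size can
then contain exponentially many tests.

\begin{theorem}\label{thm:three}
Let $\varphi$ be computable in polynomial time with an NP oracle, and suppose
it maps each input $w$ to a rational vector in $[0,1]^d$, where $d$ is
computable from $w$ in polynomial time. Given $w$, one can construct in
polynomial time, in either model, a uniform game with capacities at most three
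and players $a_1,\ldots,a_d$, and for each choice of $f$ rationals $\alpha$
and $\beta>0$, such that
\[
 x^*_{a_j}=\alpha+\beta\,\varphi(w)_j\qquad(j=1,\ldots,d).
\]
Paying every player half its capacity is a core allocation of this game.
\end{theorem}

\begin{proof}
\step{Express the output as a max-min point.}
We may assume that the machine asks SAT queries, that their number depends
only on $|w|$, and that it halts in polynomial time whatever the answers are.
We may also assume that it always outputs $d$ fractions $\nu_j/\delta_j$ in
$[0,1]$ with $1\leq\delta_j<2^B$, for a polynomially bounded $B$.

A \emph{record} $\sigma$ consists of a string of answers, a satisfying
assignment for each query answered ``yes'' in the resulting run, an index $j$,
and a sign. Let $H(\sigma)$ be the answer string read as a binary number, with
the first answer most significant. In a record, the first wrong answer must be
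a wrong ``no''. So the correct string has the largest value $H^*$. Define
\[
 g_\sigma(y)=-2^BH(\sigma)\pm(\delta_jy_j-\nu_j),
\]
using the sign, the index and the output of $\sigma$. At $y=\varphi(w)$,
records with correct answers have value $-2^BH^*$, and all other records have
larger values. At any other $y\in\R^d$, some record with correct answers has a
smaller value. Thus $\varphi(w)$ is the unique maximizer of
$\min_\sigma g_\sigma$ on $\R^d$.

\step{Express records as selections in a tree.}
By the Cook--Levin construction, there is a CNF formula in variables
$z_1,\ldots,z_n$ whose satisfying assignments describe exactly the records. We
include among the variables the bits of the positive and negative parts of the
coefficients of $g_\sigma$. Then
\[
 g_\sigma(y)=\sum_{i:\,z_i=1}\lambda_i(y),
\]
where each $\lambda_i$ is a fixed function of the form $0$, $\pm2^t$ or
$\pm2^ty_j$. Let $\Lambda$ be the largest power of two that occurs. Assume
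that $n\geq4$ and that no clause contains a variable twice.

Apply Lemma~\ref{lem:normal} to the following equations, with denominators
cleared. Their variables are $y$, the \emph{costs} $s_{i,\xi}$, and the
\emph{tokens} $t_{i,\xi,C}$, where $\xi\in\{0,1\}$ and $C$ is a clause
containing $z_i$:
\[
 s_{i,0}=\frac1{4n},\qquad
 s_{i,1}=\frac1{4n}+\frac{\lambda_i(y)}{8n\Lambda},\qquad
 t_{i,\xi,C}=0.
\]
Extend $y=\varphi(w)$ to a solution $u^\circ\in[0,1]^J$. Now consider the
following tree, whose leaves are labelled by costs and tokens:
\[
 \bigwedge_i\ \bigvee_{\xi}\Bigl(s_{i,\xi}\wedge\bigwedge_{C\ni z_i}t_{i,\xi,C}\Bigr)
 \ \wedge\
 \bigwedge_C\ \bigvee_{(i,\xi):\ z_i=\xi\text{ satisfies }C}t_{i,1-\xi,C}.
\]
Split the conjunctions into binary ones, called \emph{gates}. The top node is
a gate. Each argument of a gate is a list of one or more alternatives, and
each alternative is a leaf or a gate.

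A \emph{selection} starts at the top and picks one alternative for both
arguments of every gate that it reaches. Every selection has
$m=n+\sum_C(|C|+1)$ leaves and $m-1$ gates. It is \emph{proper} if its leaves
have distinct labels. Choosing $z_i=\xi$ takes all tokens $t_{i,\xi,C}$, so a
clause finds a free token exactly when it is satisfied. The proper selections
therefore yield exactly the satisfying assignments. On solutions of $\Sigma$,
the labels of a proper selection for the record $\sigma$ sum to
$\frac14+g_\sigma(y)/(8n\Lambda)$.

\step{Build the extension.}
Take $K=6m+30$, and pad so that $W>1000m$. For each gate, add a block of two
players who own $\{p_0,p_1,p_2\}$ and $\{q_0,q_1,q_2\}$, with edges $p_kq_k$
for $k=0,1,2$. Call $\{p_k,q_k\}$ its $k$th \emph{port}. For $k=1,2$, connect
each alternative of the $k$th argument as follows.
\begin{itemize}
\item If it is a gate, join its $p_0$ to $p_k$ and its $q_0$ to $q_k$.
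\item If it is a leaf with label $i\in J$, join the \emph{leaf player}
 $\overline i^{\,+}$ to both $p_k$ and $q_k$.
\end{itemize}
Join the \emph{root player} $\lo_{K-3m+10}^+$ to both vertices of port $0$ of
the top gate. In the $b$-matching model, replace the new players by groups as
before.

Give every new non-hub vertex price $1/2$, and extend $x^{u^\circ}$ to
$x^\circ$ by the payment rule of Lemma~\ref{lem:benchmark}. The formula for
the excess of a piece remains valid. Among the new non-hub edges, one at the
leaf player $\overline i^{\,+}$ has slack
$\theta/4+2\eps u^\circ_i\geq2\eps$. One at the root player has slack
$-\frac34\theta-(3m-10)\eps\geq-3m\eps$. All the others have slack zero.

For a record $\sigma$, define
\[
 G_\sigma=\frac{m\theta}4+2\eps\Bigl(\frac14+\frac{g_\sigma(y)}{8n\Lambda}\Bigr)
          -\frac{3\theta}4-(3m-10)\eps
 =\frac{3\eps}2-\frac{(m-3)(12\eps-\theta)}4+\frac{\eps\,g_\sigma(y)}{4n\Lambda}.
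\]
At $u^\circ$, this is the total slack of a root edge and the leaf edges of a
proper selection for $\sigma$. Since $|g_\sigma|\leq n\Lambda$ on the unit
cube, \eqref{eq:bounds} gives
\begin{equation}\label{eq:range}
 1.2\,\eps\leq G_\sigma(u^\circ)\leq1.75\,\eps.
\end{equation}

\step{Classify the new pieces.}
A piece that is not a base piece consists of gate players, leaf players, and
possibly the root player. If it is irregular, its excess under $x^\circ$ is at
least $1/4-3m\eps\geq2\eps$, because $\eps\leq1/(12m+60)$.

Let $T$ be regular. Call a gate \emph{odd} if $T$ contains exactly one of its
two groups. At each port of a gate, the number of used edges leaving the block
is odd exactly when the gate is odd. Hence each argument of an odd gate has an
alternative that is an odd gate or a leaf with a used edge. In particular,
there is a used leaf below every odd gate.

Suppose that $T$ does not contain the root player. If it contains a leaf
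player, its excess is at least $2\eps$. Otherwise it has no odd gate and is
neutral.

Suppose that $T$ contains the root player. Then the top gate is odd, and by
descending we find a selection made of odd gates and used leaves. It is
proper, because leaf players have capacity one. Let $\sigma$ be its record. If
$T$ contains a further leaf player, its excess is at least
$G_\sigma(u^\circ)+2\eps$. Otherwise we declare $T$ a test, with
$G_T=G_\sigma$. This proves hypothesis (a) of Lemma~\ref{lem:transfer}. Every
record has a test: take the root player, the leaf players of a proper
selection, and the groups containing $p_0,p_1,p_2$ in its gates.

\step{Apply Lemma~\ref{lem:transfer}.}
In a test, an odd gate outside the selection would have a further used leaf
below it. So $\widehat T$ omits exactly $m-1$ groups and $m+1$ cell players.
Its value is $W'=W-(2m-1)$ in the partitioned model and $W'=W-(5m-4)$ in the
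$b$-matching model. Thus $W'\geq0.9(W-1)$ and $2\eta f(W')\geq1.8\,\eps$, and
(b) follows from \eqref{eq:range}.

Exchanging the two groups in all gates simultaneously is an automorphism of
the game. By Lemma~\ref{lem:compare}, $x^*$ and its image agree on every
coalition $N\setminus\{i\}$, so they are equal. Each group of a gate therefore
receives half the value of its block, which is half its own capacity. The same
is true under $x^\circ$. For either allocation $x$, the excess of a test is
thus the sum of $x_i-1/2$ over its root and leaf players. Together with
\eqref{eq:encode}, this gives (c).

The functions $G_\sigma$ arise from the $g_\sigma$ by one increasing affine
map. By the first step, $u^\circ$ is leximin for them, and every solution with
the same values has $y=\varphi(w)$. Lemma~\ref{lem:transfer} shows that $x^*$
encodes such a solution. Let $a_j$ be the $+$ player of the cell
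$\underline{y_j}$, and take $\alpha=\frac12-\frac\theta4$ and $\beta=2\eps$.
\end{proof}

\begin{corollary}\label{cor:complete}
In both models, computing a nucleon allocation of a uniform game with
capacities at most three is $\FPNP$-complete under polynomial-time reductions
that make one call.
\end{corollary}

\begin{proof}
For hardness, encode the output string of an oracle computation as a rational
number in $[0,1]$ and apply Theorem~\ref{thm:three}.

For membership, we use the algorithm in the proof of \cite[Theorem~4]{AC}. It
finds a nucleon allocation in polynomial time, given an oracle that minimizes
$x(S)-\gamma v(S)$, for rational $x$ and $\gamma\geq0$, over the coalitions
whose incidence vectors avoid a given rational subspace. Its analysis
\cite[Lemmas~1 and~3]{AC} needs only that the values are nonnegative integers
of polynomial bit length. Since $v$ is computable in polynomial time, an NP
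oracle performs this minimization by binary search.
\end{proof}

The membership argument applies to every class of games with nonnegative
integer values that are computable in polynomial time. When $v(N)>0$, we may
take $\varphi$ to be a nucleon allocation divided by $v(N)$. So a nucleon
allocation of \emph{any} such game appears, up to scaling and translation,
within the nucleon of a uniform capacity-three game of polynomial size.

\section{The core at capacity two}\label{sec:core}

We now show that the phenomenon of Theorem~\ref{thm:two} needs the
lexicographic objective. The graph in this section need not be bipartite.

\begin{theorem}\label{thm:core}
In either model, if a uniform game with capacities at most two has a nonempty
core, then it has a core allocation $x$ such that $2x$ is integral.
\end{theorem}

A core payoff in such a game lies in $[0,2]$, because removing a player
destroys at most two edges. A half-integral core allocation thus takes at most
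five values. Theorem~\ref{thm:two} therefore cannot hold for all core
allocations once $y^*$ has six distinct coordinates.

We use Edmonds' duality theorem \cite{Edmonds} in its laminar form
\cite[Chapters~25--26]{Schrijver}. For any multigraph with edge weights, there
are vertex prices $\pi\geq0$, a laminar family $\mathcal L$ of odd vertex sets
of size at least three, and numbers $\mu_U>0$ for $U\in\mathcal L$, with the
following property. Writing $\mu(pq)=\sum_{U\ni p,q}\mu_U$, every edge $pq$
has weight at most $\pi_p+\pi_q+\mu(pq)$, and
$\sum_p\pi_p+\sum_U\mu_U(|U|-1)/2$ equals the maximum weight of a matching.

\begin{proof}
\step{A common dual solution.}
Consider first a partitioned game on a graph $(V,E)$, with core allocation
$x$. By adding isolated vertices, assume that every player owns two vertices.
Join the two vertices of each player $i$ by a new edge of weight $x_i$, and
let $F$ be the set of new edges. Every matching in $E\cup F$ has weight at
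most $W$: its edges in $E$ lie in the coalition of players whose new edges it
avoids, and $x$ is in the core. So both $F$ and a maximum matching
$M\subseteq E$ have maximum weight.

Take $\pi$, $\mathcal L$ and $\mu$ as above. By complementary slackness, the
edges of $M$ are tight, the vertices missed by $M$ have price zero, and every
$U\in\mathcal L$ contains $(|U|-1)/2$ edges of $M$ and equally many of $F$.
The \emph{base} of $U$ is its unique vertex that $M$ does not match inside $U$.

Call $U\in\mathcal L$ \emph{full} if $\sum_{U'\supseteq U}\mu_{U'}\geq1$.
Every member of $\mathcal L$ contains a tight edge of weight one. Hence full
sets are minimal in $\mathcal L$, they are pairwise disjoint, and their
non-base vertices have price zero. An edge $pq$ that lies in no full set has
$\mu(pq)<1$.

\step{Vertices of price zero.}
Let $Z$ be the smallest set that contains the vertices missed by $M$ and is
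closed under two rules.
\begin{enumerate}
\item[(i)] A full set that meets $Z$ is contained in $Z$.
\item[(ii)] If $p\in Z$, the edge $pr\in E$ lies in no full set, and
 $rq\in M$, then $q\in Z$.
\end{enumerate}
We claim that every $z\in Z$ has price zero, and so does the base of every
member of $\mathcal L$ that contains $z$. This holds for a vertex missed by
$M$, which is the base of every set containing it. Rule (i) preserves the
claim, because all vertices of a full set lie in the same members of
$\mathcal L$.

In rule (ii), we have $\pi_r\geq1-\mu(pr)>0$. So $r$ is not the base of any
set containing $p$, and every set containing $p$ and $r$ also contains $q$.
Thus $\mu(rq)\geq\mu(pr)$, and
\[
 1=\pi_q+\pi_r+\mu(rq)\geq\pi_q+1-\mu(pr)+\mu(rq).
\]
It follows that $\pi_q=0$ and that the edges $pr$ and $rq$ lie in the same
sets. A set containing $q$ either has base $q$, or contains $r$ and hence $p$.
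This proves the claim.

\step{Rounding.}
Let $X$ consist of the vertices joined to $Z$ by an edge of $E$ that lies in
no full set. They have positive prices, so $X\cap Z=\emptyset$, and $M$
matches $X$ into $Z$. Let $\mathcal U$ be the family of full sets inside $Z$.
Put $\pi'=0$ on $Z$, $\pi'=1$ on $X$, and $\pi'=1/2$ elsewhere.

Every edge $pq\in E$ lies in a member of $\mathcal U$ or satisfies
$\pi'_p+\pi'_q\geq1$, and in the second case equality holds if $pq\in M$.
Hence $\pi'(V)+\sum_{U\in\mathcal U}(|U|-1)/2=W$. Pay each player the
$\pi'$-prices of its vertices, plus one if both lie in the same member of
$\mathcal U$. Each $U$ consists of $(|U|-1)/2$ whole players and one further
vertex. So the payments sum to $W$, and a matching of a coalition $S$ has at
most as many edges inside $U$ as $S$ has whole players there. Its remaining
edges are paid for by $\pi'$. This is a half-integral core allocation.

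\step{$b$-matching games.}
Form a partitioned game in which player $i$ owns $b_i$ copies of its vertex.
For each edge $e=ij$, add a player who owns two adjacent vertices $e_i,e_j$,
and join $e_i$ to all copies of $i$ and $e_j$ to all copies of $j$. A
coalition of original players $S$ and edge players $E'$ has value $|E'|$ plus
the largest size of a $b$-matching in $S$ that uses only edges of $E'$.

Paying one to each edge player extends a core allocation of the original game
to a core allocation of the new one. The new game therefore has a
half-integral core allocation $x'$, and $x'_e\geq1$ for every edge $e$. Move
$x'_e-1$ to an endpoint of $e$. This gives a half-integral $x\in I$ on the
original players. For a $b$-matching $M'$ in $S$,
\[
 x(S)\geq x'(S)+\sum_{e\in M'}(x'_e-1)\geq2|M'|-|M'|=|M'|.
\]
So $x$ is in the core.
\end{proof}

\section{Conclusions}

The nucleon changes character at each of the first three capacities. At
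capacity one, matching and flow routines compute it \cite{AC}. At capacity
two, it reproduces the leximin point of an arbitrary rational polytope in
standard form, already on bipartite graphs with unit weights. At capacity
three it is $\FPNP$-complete, again with unit weights.

Two questions arise from the proofs. The gadget of Theorem~\ref{thm:three}
uses triangles; does the same representation exist on bipartite graphs? And
the proof of Theorem~\ref{thm:core} starts from a given core allocation; can
a half-integral one be found, or the core shown to be empty, by graph
algorithms alone?

\end{document}
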